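# Sequential versus batch mode selection for efficient parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal samples of different sizes from the same pool need not be nested. This is a standard argument for selecting units in one batch, and we ask how much it is worth. For any model and any $\Phi_p$-criterion, we construct one ranking of the pool whose first $n$ units compete with the optimal batch of size $n$, for all $n$ at once. Up to a rounding error that vanishes as $n$ grows, we prove the following. $(i)$ The ranking has efficiency at least $0.85$ at every size. $(ii)$ No method can guarantee more than $\sqrt3/2\approx0.866$. $(iii)$ If only two sizes matter, the best guarantee is exactly $8/9$. $(iv)$ A ranking can match every optimal batch by using $e$ times as many labels, and no smaller factor suffices.

## 1. Introduction

When responses are expensive, one labels only a well-chosen part of a large pool. The budget is often not final when labeling begins, and a label that has been paid for cannot be exchanged for another. The samples available along the way are therefore nested. Zheng, Tian and Wang (2023) give this as one reason to prefer batch selection: units chosen one after another carry overlapping information and may miss the global optimum. They do not quantify the loss. Our question is how much of it is unavoidable, whatever sequential rule is used.

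Let unit $i\in\{1,\dots,N\}$ have a positive semidefinite $k\times k$ information matrix $M_i$, of any rank, evaluated at a fixed parameter value $\theta$. A sample $S$ has information $M(S)=\sum_{i\in S}M_i$. Suppose the target $g(\theta)\in\mathbb R^q$ has a Jacobian $G$ of rank $q$. We work with the reciprocal of Kiefer's criterion,
$$\psi(M)=\left(q^{-1}\operatorname{tr}\,(GM^{-1}G^T)^p\right)^{-1/p},\qquad 0\le p\le\infty.$$
It is defined by limits at $p=0$, at $p=\infty$ and at singular $M$. The values $p=0,1,\infty$ give the D, A and E criteria. The function $\psi$ is nonnegative, concave, positively homogeneous, upper semicontinuous and increasing in the Loewner order (Pukelsheim, 1993). Our guarantees use only these properties.

A *measure* is a vector $u\in[0,1]^N$. Write
$$|u|=\sum_iu_i,\qquad M(u)=\sum_iu_iM_i,\qquad f(u)=\psi(M(u)).$$
The batch benchmark is
$$v(n)=\max_{|u|=n}f(u),\qquad n=0,1,\dots,N,\tag{1}$$
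and we assume $v(N)>0$. After division by $n$, this is the continuous problem of Zheng et al. with weight bound $\epsilon=1/n$. Following them, we assess a sample by
$$\mathcal E(S)=\psi(M(S))/v(|S|),$$
which is a lower bound on its efficiency relative to the best sample of the same size.

A *ranking* is an ordering of the pool, and $S_n$ denotes its first $n$ units. We seek a ranking that makes every $\mathcal E(S_n)$ large.

Section 2 discusses earlier work. Section 3 treats the continuous version of the problem, and Section 4 converts its solutions into rankings. Section 5 gives pools on which no ranking does much better.

## 2. Literature review

If design points may be repeated without limit, one optimal measure serves all sample sizes. Sequential generation then loses nothing asymptotically (Wynn, 1970). A finite pool leads instead to designs with bounded weights (Wynn, 1982; Fedorov, 1989), whose optimum changes with $n$. Zheng et al. (2023) and Yang et al. (2026) compute such designs for a given $n$. Allen-Zhu et al. (2021) round them with provably small loss, again for a given $n$. In the online procedure of Pronzato and Wang (2021), the pool arrives sequentially but the sampling fraction is fixed. These results do not provide nested samples across sampling fractions.

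Orderings that are good at every cardinality are studied under the name of incremental maximization. For monotone submodular objectives, the greedy ordering attains $1-1/e\approx0.632$ (Nemhauser et al., 1978). Bienkowski et al. (2026) improve this to about $0.728$ and show that no deterministic ordering can guarantee more than $0.8$. For the wider class of accountable objectives, Bernstein et al. (2022) obtain about $0.38$, and Disser et al. (2023) obtain about $0.56$ with randomization. The set function $\psi(M(S))$ belongs to neither class in general. Also, a multiplicative guarantee for a regularized log determinant does not give a constant D-efficiency.

We borrow several ideas from this literature. Spreading sizes uniformly on a logarithmic scale is the classical strategy for randomized online bidding, whose optimal ratio is $e$ (Chrobak et al., 2008). Our result $(iv)$ is a transfer of that theorem to design. Matuschke et al. (2018) use a random logarithmic grid of item values for robust matchings. Hard instances with one disjoint group for each size appear in Bernstein et al. (2022).

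For efficiency at equal sample size, the bidding strategy guarantees only $1-1/e$. Our main step is to average the optimal measures on a scale that combines their size with the marginal information of a label. This gives $0.85$, within $0.017$ of the best possible constant. We do not determine that constant exactly.

## 3. The continuous point of view

Under the D-criterion with $M_i=x_ix_i^T$, an optimal measure selects the points outside a soft-margin ellipsoid (Zheng et al., 2023). The ellipsoids for different sizes can cross.

For example, take the point $(0,10)$, twenty copies of $(1,0)$, and fifty copies each of $(0.9,0.9)$ and $(0.9,-0.9)$. The optimal sample of size $21$ consists of the first $21$ points. The optimal sample of size $101$ consists of $(0,10)$ and the last hundred. In both cases every selected point has larger leverage $x^TM(S)^{-1}x$ than every other point, which proves optimality by concavity. The two samples share only one point.

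Call a sequence of measures $u^1\le u^2\le\cdots$ a *nested design* if $|u^n|\le n$ for every $n$. Inequalities and minima of vectors are coordinatewise.

Let $w^n$ solve (1). Extend $w^n$ and $v(n)$ to real sizes $s\in[0,N]$ by linear interpolation, and keep both constant for $s>N$. Concavity of $f$ gives
$$|w^s|\le s,\qquad f(w^s)\ge v(s).$$
The function $v$ is concave and nondecreasing, with $v(0)=0$. Its left derivative $\Delta(s)$, the marginal information of a label, is a nonincreasing step function that vanishes beyond $N$.

The first lemma builds increasing measures from the $w^s$, however little these overlap.

**Lemma 1.** *Let $Z:(0,N]\to[-\infty,\infty)$ be nonincreasing, with integrable positive part. For real $z$, let $\sigma(z)$ be the length of $\{s:Z(s)>z\}$, and put*
$$a_z(s)=(Z(s)-z)_+,\qquad u(z)=\min\left\{1,\int_z^\infty w^{\sigma(\zeta)}\,d\zeta\right\}.\tag{2}$$
*Then $u(z)$ increases as $z$ decreases, and*
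$$|u(z)|\le\int_0^Na_z(s)\,ds,\qquad f(u(z))\ge\int_0^N\Delta(s)\min\{1,a_z(s)\}\,ds.$$

*Proof.* Monotonicity is clear. By Fubini's theorem, $|u(z)|\le\int_z^\infty\sigma(\zeta)\,d\zeta=\int_0^N a_z(s)\,ds$.

The average $\int_z^{z+1}w^{\sigma(\zeta)}d\zeta$ has all coordinates at most one, so it lies below $u(z)$. Since $f$ is increasing and concave,
$$f(u(z))\ge\int_z^{z+1}v(\sigma(\zeta))\,d\zeta=\int_z^{z+1}\int_0^N\Delta(s)\,\mathbf 1\{Z(s)>\zeta\}\,ds\,d\zeta.$$
Integrating first over $\zeta$ gives the claim. $\square$

Ideally, $a_z$ would equal one on $(0,n]$ and zero elsewhere. Values below one lose information, while values above one waste labels. A single function $Z$ must serve all $n$. We take
$$Z(s)=\tfrac23\log\Delta(s)-\tfrac16\log s.\tag{3}$$
Changing $n$ or $z$ then amounts to rescaling $s$ and $\Delta$. All sizes are therefore covered by one scalar inequality.

**Lemma 2.** *Let $D:(0,\infty)\to[0,\infty)$ be measurable and bounded, with bounded support. Put*
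$$a(x)=\tfrac23\log_+\frac{3D(x)}{2x^{1/4}}.$$
*If $\int_0^\infty a(x)\,dx=1$, then*
$$\int_0^\infty D\min\{1,a\}\,dx\ge0.85\int_0^1D\,dx.$$

*Proof.* Since $\int a=1$, the right side minus the left side equals $I_1+I_2$, where
$$I_1=\int_0^1\big[D\,(0.85-\min\{1,a\})+a-1\big]\,dx,\qquad I_2=\int_1^\infty\big[a-D\min\{1,a\}\big]\,dx.$$
We bound both integrands pointwise. Write $t=x^{1/4}$. Then $D\le\frac23te^{3a/2}$, with equality when $a>0$.

*The integral $I_2$.* The integrand is zero if $a=0$. It is nonpositive if $a\ge1$, because then $D\ge\frac23e^{3a/2}\ge a$. If $0<a<1$, it equals
$$a(1-D)\le-a\log D=a\left(\log\frac3{2t}-\frac{3a}2\right)\le\frac16\left(\log_+\frac3{2t}\right)^2.$$
With $X=81/16$, this gives
$$I_2\le\frac1{96}\int_1^X\log^2\frac Xx\,dx=\frac{2X-\log^2X-2\log X-2}{96}<0.0235.\tag{4}$$

*The integral $I_1$.* The integrand is at most
$$L(t)=\max_{a\ge0}\left\{\tfrac23te^{3a/2}\,(0.85-\min\{1,a\})+a-1\right\}.$$
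As a maximum of affine functions of $t$, the function $L$ is convex. We evaluate it at three points.

For $a\ge1$, the expression in braces is $a-1-0.1\,te^{3a/2}$. This is at most
$$\tfrac23\log\frac1{0.15\,t}-\tfrac53,$$
which is less than $-0.114$ when $t\ge0.65$.

For $0\le a\le1$, its derivative in $a$ is $1-te^{3a/2}(a-11/60)$. The derivative is positive for $a\le11/60$ and decreasing afterwards, so its zero is the maximizer on $[0,1]$. The values, rounded to four decimals, are as follows.

| $t$ | maximizer on $[0,1]$ | maximum on $[0,1]$ | upper bound for $L(t)$ |
|---|---|---|---|
| $0.65$ | $0.7121$ | $-0.1140$ | $-0.113$ |
| $0.85$ | $0.6363$ | $-0.0492$ | $-0.049$ |
| $1$ | $0.5937$ | $0.0100$ | $0.011$ |

On $[0.65,0.85]$ and $[0.85,1]$, we bound $L$ by its chords.

For $t<0.65$, hold $D$ fixed and compare with $t=0.65$. Lowering $t$ raises $a$ by at most $\frac23\log(0.65/t)$, and the integrand has slope at most one in $a$. The integrand is therefore at most $L(0.65)+\frac23\log(0.65/t)$.

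Integrating these bounds against $dx=4t^3dt$ gives
$$I_1\le\omega_1L(0.65)+\omega_2L(0.85)+\omega_3L(1)+\frac{0.65^4}6,$$
where $\omega_1=0.32767\ldots$, $\omega_2=0.41405$ and $\omega_3=0.25827\ldots$. Thus
$$I_1\le-0.327(0.113)-0.414(0.049)+0.259(0.011)+0.0298<-0.0245.$$
Together with (4), this shows that $I_1+I_2<0$. $\square$

We can now state the construction.

> **Algorithm 1**
>
> **Step 1:** Batch solutions. Solve (1) for $n=1,\dots,N$, and record $w^n$ and $v(n)$.
>
> **Step 2:** Levels. With $Z$ given by (3), find for each $n$ the number $z_n$ such that $\int_0^N(Z(s)-z_n)_+\,ds=n$.
>
> **Step 3:** Averaging. Return $u^n=u(z_n)$ as defined in (2).

**Theorem 1.** *For every pool and every criterion, Algorithm 1 returns a nested design with*
$$f(u^n)\ge0.85\,v(n)\qquad\text{for all }n.$$

*Proof.* Since $v(N)>0$, the function $\Delta$ is a positive constant on $(0,1]$. Hence $Z(s)\to\infty$ logarithmically as $s\to0$. It follows that $z\mapsto\int a_z$ decreases continuously and strictly from $\infty$ to $0$. So $z_n$ exists and decreases with $n$, and Lemma 1 shows that the design is nested.

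Fix $n$, and set $\tau=\frac32n^{1/4}e^{3z_n/2}$ and $D(x)=\Delta(nx)/\tau$. The function $a$ of Lemma 2 is then $a(x)=a_{z_n}(nx)$, extended by zero beyond $N/n$. It has integral one. Lemmas 1 and 2 give
$$f(u^n)\ge n\tau\int_0^\infty D\min\{1,a\}\,dx\ge0.85\,n\tau\int_0^1D\,dx=0.85\,v(n).\qquad\square$$

Two variants of the question have exact answers. The first measures the loss in labels. The second concerns a study that may be extended once. Section 5 shows that both constants are best possible.

**Theorem 2.** *For every pool and every criterion, the following hold.*

*(i) There is a nested design with $f(u^n)\ge v(n/e)$ for all $n$.*

*(ii) Given $1\le n_1<n_2\le N$, there is a nested design with $f(u^{n_i})\ge\frac89v(n_i)$ for $i=1,2$.*

*Proof.* (i) Take $u^n=\min\{1,\int_0^nw^s\,ds/s\}$. These measures increase with $n$, and $|u^n|\le n$. Moreover, $u^n$ lies above $\int_{n/e}^nw^s\,ds/s$. This is an average of measures whose information is at least $v(n/e)$.

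(ii) Put $s=n_1/n_2$, $b=v(n_1)/v(n_2)$ and $t=s/b$. Concavity of $v$ gives $t\le1$. Let $\alpha=4(1-t)/(4-3t)\in[0,1]$, and define
$$u^{n_1}=\alpha w^{n_1}+s(1-\alpha)w^{n_2},\qquad u^{n_2}=\min\{1,\ \alpha w^{n_1}+(1-\alpha s)w^{n_2}\}.$$
These measures are ordered and have masses at most $n_1$ and $n_2$. Complete the design by zero before $n_1$, and keep it constant between and after the two sizes.

Concavity and homogeneity give
$$f(u^{n_1})/v(n_1)\ge\alpha+(1-\alpha)t=1-(1-\alpha)(1-t).$$
Since $u^{n_2}\ge\alpha sw^{n_1}+(1-\alpha s)w^{n_2}$, we also have
$$f(u^{n_2})/v(n_2)\ge1-\alpha tb(1-b)\ge1-\alpha t/4.$$
Both lower bounds equal $1-t(1-t)/(4-3t)$. This is at least $8/9$, because $(3t-2)^2\ge0$. $\square$

## 4. The $\Phi_p$ efficiency of rankings

Rounding each $u^n$ separately would destroy the nesting. We round all sizes with the same random numbers, after reserving a small set of units that controls the leverage of the others. The reserved set is a union of volumetric spanners found by local search, as in Bhaskara et al. (2023). Removing several spanners before sampling is an idea from graph sparsification (Koutis, 2014).

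**Lemma 3.** *There are sets $C_1\subset C_2\subset\cdots$ with $|C_l|\le2kl$ such that $M_j\preceq M(C_l)/l$ for every $j\notin C_l$.*

*Proof.* We first show that every pool has a subset $B$ with $|B|\le2k$ and $M_j\preceq M(B)$ for all $j\notin B$. This is trivial if there are at most $2k$ units or all matrices vanish. Otherwise, restrict the matrices to the range of their sum, and choose $B$ of size $2k$ maximizing $\det M(B)$. The maximum is positive.

Let $j\notin B$ and $M=M(B)+M_j$. Some $i\in B\cup\{j\}$ has $\operatorname{tr}(M^{-1}M_i)\le k/(2k+1)<1/2$. By maximality of $B$,
$$\det(I-M^{-1}M_j)\ge\det(I-M^{-1}M_i)\ge1-\operatorname{tr}(M^{-1}M_i)>\tfrac12.$$
The eigenvalues of $M^{-1}M_j$ lie in $[0,1]$, so each is below $1/2$. Hence $M_j\preceq M(B)$.

Now remove such sets $B_1,B_2,\dots$ one after another, and put $C_l=B_1\cup\dots\cup B_l$. For $j\notin C_l$, add the $l$ inequalities $M_j\preceq M(B_h)$, $h\le l$. $\square$

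Put
$$\delta_n=2\left(\frac{k\log(8kn^2)}n\right)^{1/3},\qquad l_n=\left\lfloor\frac{n\delta_n}{2k}\right\rfloor.$$
The sequence $\delta_n$ is decreasing and $l_n$ is nondecreasing.

> **Algorithm 2**
>
> **Step 1:** Initialization. Take a nested design $(u^n)$ and independent uniform variables $U_1,\dots,U_N$ on $[0,1]$.
>
> **Step 2:** Selection. If $\delta_n\ge1/3$, let $T_n$ be empty. Otherwise let $T_n=C_{l_n}\cup\{i:U_i<(1-2\delta_n)u_i^n\}$.
>
> **Step 3:** Ranking. Order the units by the first $n\le N$ at which they belong to $T_n$. Break ties arbitrarily, and put units that never enter at the end.

**Theorem 3.** *With probability at least $1/2$, the ranking of Algorithm 2 satisfies*
$$M(S_n)\succeq(1-3\delta_n)\,M(u^n)\qquad\text{for all }n\le N.$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012). If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq I/l$ and $\sum_i\mathbb EX_i=I$, then for $0<\delta<1$,
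$$\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le1-\delta\Big\}\le d\,e^{-\delta^2l/2}.$$

The claim is trivial when $\delta_n\ge1/3$. Fix any other $n$, and write $\delta=\delta_n$ and $l=l_n$. Then $n\delta/(2k)>1$, so $l\ge n\delta/(4k)$ and
$$e^{-\delta^2l/2}\le\frac1{8kn^2}.$$

The set $C_l$ has at most $\delta n$ units, and the random part of $T_n$ has expected size at most $(1-2\delta)n$. Bernstein's inequality gives
$$\Pr\{|T_n|>n\}\le e^{-\delta^2n/2}\le e^{-\delta^2l/2}.$$

Let $Q=\mathbb EM(T_n)$. We have $Q\succeq M(C_l)$ and $Q\succeq(1-2\delta)M(u^n)$. Split $M(C_l)$ into $l$ equal deterministic summands. By Lemma 3, $M(T_n)$ is then a sum of independent matrices lying between $0$ and $Q/l$. Normalizing by $Q$ on its range, we obtain
$$M(T_n)\succeq(1-\delta)Q\succeq(1-3\delta)M(u^n),$$
except with probability at most $ke^{-\delta^2l/2}$.

The failure probability, summed over $n$, is at most $\sum_n(k+1)/(8kn^2)<1/2$. The sets $T_n$ are nested, so $|T_n|\le n$ implies $T_n\subset S_n$. $\square$

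Combining Theorems 1 and 3 answers the question of the introduction.

**Corollary 1.** *For every pool, every $g$ and every $0\le p\le\infty$, there is a ranking with*
$$\mathcal E(S_n)\ge0.85\left[1-6\left(\frac{k\log(8kn^2)}n\right)^{1/3}\right]\qquad\text{for all }n\le N.$$
*Both guarantees of Theorem 2 also hold for rankings, after multiplication by the factor in brackets.*

The rounding error depends neither on $N$ nor on the conditioning of the matrices. The bound is informative when $n$ is large compared with $k\log n$.

## 5. Examples

This section shows that the constants above leave little or no room for improvement. The examples are linear regression pools with all parameters of interest. The comparison is with the best actual sample, whose information we denote by
$$v_{\rm ex}(n)=\max_{|S|=n}\psi(M(S))\le v(n).$$
Every ranking defines a nested design, so the bounds apply to rankings as well.

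**Theorem 4.** *Let $\eta>0$ and $1\le\gamma<e$. In each part below, there are pools of a fixed dimension, with arbitrarily large sizes $n_1<\dots<n_m$, on which the statement holds for the E-criterion and for all sufficiently large finite $p$.*

*(i) Every nested design has $f(u^{n_i})\le(\sqrt3/2+\eta)\,v_{\rm ex}(n_i)$ for some $i$.*

*(ii) With $m=k=2$, every nested design has $f(u^{n_i})\le(8/9+\eta)\,v_{\rm ex}(n_i)$ for some $i$.*

*(iii) Every nested design has $f(u^{\lfloor\gamma n_i\rfloor})\le c\,v_{\rm ex}(n_i)$ for some $i$, where $c<1$ depends only on $\gamma$.*

### 5.1 A family of regression pools

Fix $0<s_1<\dots<s_m$, $0\le y_0<y_1<\dots<y_m$ and $\gamma\ge1$. Let $c_\gamma$ be the largest $c$ for which there are numbers $\alpha_{ij}\ge0$, nondecreasing in $i$, such that
$$\sum_j\alpha_{ij}s_j\le\gamma s_i,\qquad y_{i-1}+\sum_{j\ge i}\alpha_{ij}(y_j-y_{i-1})\ge cy_i,\qquad1\le i\le m.\tag{5}$$
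The maximum is attained by compactness.

**Lemma 4.** *For every large $K$, there is a pool with $M_i=x_ix_i^T$, $x_i\in\mathbb R^m$, and there are sizes $Ks_1\le n_1<\dots<n_m$, with the following property. For every $p>0$ and every nested design,*
$$\min_i\frac{f(u^{\lfloor\gamma n_i\rfloor})}{v_{\rm ex}(n_i)}\le m^{1/p}\left(1+\frac2{Ks_1}\right)c_\gamma.$$

*Proof.* Define diagonal matrices
$$A_0=\operatorname{diag}(y_{i-1})_{i=1}^m,\qquad A_j=\operatorname{diag}\big((y_j-y_{i-1})_+\big)_{i=1}^m,\quad 1\le j\le m.$$
Let $K_0=2^m$ and $K_j=2^m\lceil Ks_j\rceil$. Group $j$ consists of $K_j$ vectors $(A_j/K_j)^{1/2}\xi$, with every $\xi\in\{-1,1\}^m$ used equally often. Its total information is $A_j$. The information matrix of each member has the same diagonal as $A_j/K_j$.

We will use the inequalities $\lambda_{\min}(M)\le\psi(M)\le m^{1/p}\lambda_{\min}(M)$. Put $n_i=K_0+K_i$. Groups $0$ and $i$ together form a sample of size $n_i$ with smallest eigenvalue $y_i$. Hence $v_{\rm ex}(n_i)\ge y_i$.

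Let $\alpha_{ij}$ be the average weight that $u^{\lfloor\gamma n_i\rfloor}$ gives to group $j$, and let $\kappa=1+2/(Ks_1)$. The numbers $\alpha_{ij}/\kappa$ are nondecreasing in $i$ and satisfy the first constraint in (5). By the definition of $c_\gamma$, some $i$ therefore has
$$y_{i-1}+\sum_{j\ge i}\alpha_{ij}(y_j-y_{i-1})\le\kappa c_\gamma y_i.$$
The left side bounds the $i$th diagonal entry of $M(u^{\lfloor\gamma n_i\rfloor})$, and hence its smallest eigenvalue. $\square$

To prove Theorem 4, it remains to bound $c_\gamma$ for suitable $s_j$ and $y_j$.

### 5.2 Two sample sizes

*Proof of Theorem 4(ii).* Take $\gamma=1$, $(s_1,s_2)=(1,3)$ and $(y_0,y_1,y_2)=(0,1,2)$. For $i=1$, (5) gives
$$c\le\alpha_{11}+2\alpha_{12}\le(2+\alpha_{11})/3.$$
For $i=2$, since $\alpha_{21}\ge\alpha_{11}$, it gives
$$2c\le1+\alpha_{22}\le2-\alpha_{11}/3.$$
Adding the two inequalities yields $c\le8/9$. $\square$

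A similar pool shows that adding the best unit at each step does not achieve Theorem 1. Fix $0<\eta<1$, and start from one unit with information $\operatorname{diag}(0,1+\eta)$. Offer $K$ units with information $\operatorname{diag}(1+\eta,0)/K$ and $2K$ units with information $\operatorname{diag}(2,1-\eta)/(2K)$. Under the E-criterion, the greedy rule exhausts the first type before taking the second. At size $2K+1$ its information is $(3+\eta)/2$, whereas a batch attains $2$. Its efficiency is thus at most $(3+\eta)/4$.

### 5.3 Many sample sizes

Take $s_j=r^j$ with $r>1$. Write $\alpha_{ij}=\sum_{l\le i}\beta_{lj}$ with $\beta_{lj}\ge0$. The totals $H_i=\sum_j\alpha_{ij}r^j$ satisfy $H_i\le\gamma r^i$. With $H_0=0$, summation by parts gives
$$\sum_{l,j}\beta_{lj}r^{j-l}=\sum_lr^{-l}(H_l-H_{l-1})\le\gamma\left[1+(m-1)\left(1-\frac1r\right)\right].\tag{6}$$

*Proof of Theorem 4(i).* Take $\gamma=1$ and $y_j=b^j$, where $b=1+\sqrt3$, and let $r=b+2$. Divide the second constraint in (5) by $b^i$ and sum over $i$. This gives
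$$mc\le\frac mb+\sum_{l\le j}\beta_{lj}F_{j-l},\qquad F_d=\sum_{t=0}^d\left(b^t-\frac1b\right).$$
We have $F_0=1-1/b$ and $F_{d+1}=bF_d+(d+2)(1-1/b)$. Since $d+2\le2r^d$, induction shows that $F_d\le(1-1/b)r^d$. By (6),
$$c\le\frac1b+\left(1-\frac1b\right)\left(1-\frac1r\right)+\frac1m=1-\frac{b-1}{b(b+2)}+\frac1m=\frac{\sqrt3}2+\frac1m.$$
Choose $m$ large and apply Lemma 4. $\square$

*Proof of Theorem 4(iii).* Take $y_j=1-b^{-j}$ with $b>1$, and suppose that (5) is feasible with $c=1$. Since $y_j-y_{i-1}\le b^{1-i}$, we get $\sum_{j\ge i}\alpha_{ij}\ge1-1/b$ for each $i$. Sum over $i$, and use the inequality $x\le r^x/(e\log r)$ together with (6). This gives
$$1-\frac1b\le\frac1m\sum_{l\le j}\beta_{lj}(j-l+1)\le\frac\gamma e\cdot\frac{r-1+1/m}{\log r}.$$
Because $\gamma<e$, this fails if we take $r$ close to one and then $m$ and $b$ large. Hence $c_\gamma<1$, and Lemma 4 completes the proof. $\square$

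The best efficiency that nested designs can guarantee over all pools, sizes and $\Phi_p$-criteria therefore lies between $0.85$ and $\sqrt3/2$. We conjecture that it equals $\sqrt3/2$. Our examples need large $p$, so the constants for the D- and A-criteria alone may be more favorable.
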